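# How Much Optimism Two-Sided Bandits Need: The Case of Arms That Choose at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-sided bandit market, an arm that is unsure of its preferences may accept a random proposer. Players who maximize value times win probability may then have no assignment to settle on. Pokharel and Das proposed inflating win probabilities by an *optimism function* $f$. We ask which continuous nondecreasing $f$ guarantee an assignment in which all players best-respond to beliefs lying between the true win probability $x$ and $f(x)$.

For logit arms and $f(0)=0$ we give the complete answer. Such an assignment exists in every market if and only if $f(x)\ge\min\{1/2,\ x/(1-s+x)\}$ for all $x>0$, where $s$ is the first point at which $f$ reaches 1. For every other such $f$, deciding existence is NP-hard. In particular, doubling the win probability suffices and no smaller multiple does. For arms that use Gaussian Thompson sampling, no $f$ with $f(0)=0$ suffices.

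We also give a decentralized algorithm for logit arms. It is within a factor $1+\varepsilon$ of the doubling guarantee in all but $\mathrm{poly}(N,K,R,1/\varepsilon)\log^2T$ of $T$ rounds in expectation, with no dependence on preference gaps. It assumes $N$ indexed, synchronized players who may abstain, values in a known range $[1,R]$, and $K\ge N$ arms that revise their weights only between doubling phases.

## 1 Introduction

Learning in matching markets rests on the theorem of Gale and Shapley [8]: when each arm ranks the players, there is a stable matching for learners to converge to. Das and Kamenica [6] introduced the version in which preferences are learned through repeated matching. Liu et al. [12] proved convergence of the decentralized algorithm CA-UCB when arms know their rankings. Later work lets both sides learn [3, 14, 19], with guarantees that depend on the gaps between values.

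Pokharel and Das [15] take a distinctive approach to two-sided uncertainty. In their algorithm PCA-SCA, an arm chooses at random among proposers whose confidence intervals overlap. Each player multiplies its estimated value for an arm by $f_\kappa$ of its estimated chance of winning, where
$$f_\kappa(x)=\frac{1-e^{-\kappa x}}{1-e^{-\kappa/2}}\quad(x\le 1/2),\qquad f_\kappa(x)=1\quad(x>1/2).$$
Their convergence analysis takes effect once every arm's intervals have separated. With small gaps this takes very long, and with ties or persistent noise it need not happen. Until then, the Gale–Shapley theorem does not apply. Is there anything for the market to converge to while arms choose at random, and how much optimism does that take?

Without optimism, this asks for a pure Nash equilibrium. One exists when arms choose uniformly [13], or uniformly within priority classes [1]. Xu et al. [18] study proportional (logit) choice with values common to all players. They show that an equilibrium can fail to exist, give sufficient conditions for one, and design a trial-and-error learner that seeks one. Related counterexamples appear in [4]. Other work studies the probability that a matching is stable [2], learning acceptance probabilities [5], and arms with several rankings [16], under different solution concepts. We know of no earlier general existence theorem with optimistic beliefs, or with a constant approximation factor, for logit arms.

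**Contributions:** First, for logit arms we characterize the optimism functions with $f(0)=0$ that work in every market, and prove NP-hardness for all the others (Theorem 1). Every $f_\kappa$ works. Among capped linear functions, the saturation point $1/2$ chosen in [15] is the largest that works.

Second, we show that the arms' rule is decisive (Theorem 2). No $f_\kappa$ works for Gaussian Thompson sampling, or for the interval rule of PCA-SCA with the intervals held fixed. Arms with independent posteriors can still be handled by a function with $f(0)>0$. In standard terms, every logit market has a 2-approximate pure Nash equilibrium, while no finite factor works for all markets with unit-variance Gaussian noise (Corollary 3).

Third, for logit arms we give a decentralized algorithm that attains the doubling guarantee up to $1+\varepsilon$ (Theorem 4). Players observe only their own acceptances and rewards, under the coordination assumptions of Section 5. The guarantee holds whether or not the arms ever learn their preferences.

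## 2 Setting

There are $N$ players and $K\ge N$ arms. Player $i$ has mean reward, or *value*, $\mu_i^k>0$ for arm $k$. In each round every player proposes to one arm. Each arm with proposals accepts exactly one, using fresh randomness. Rejected players receive 0.

Let $\pi^k(i,S)$ be the probability that arm $k$ accepts $i$ when its proposers are $S\cup\{i\}$. A *profile* $A$ assigns an arm $A_i$ to each player, and several players may share an arm. Put
$$P_i^k(A)=\pi^k\bigl(i,\{j:A_j=k\}\bigr).$$
This is $i$'s chance of winning at $k$ if everyone else stays put. We consider three models of the arms.

- **Logit Arms (LA).** There are weights $w_i^k>0$, and $\pi^k(i,S)=w_i^k/\sum_{j\in S\cup\{i\}}w_j^k$. Boltzmann exploration and exponential weights have this form.
- **Independent Score Arms (ISA).** The arm draws independent scores $X_i^k$ with continuous distribution functions $F_i^k$ and accepts the highest. This is Thompson sampling with independent posteriors. *Gaussian arms* have normal scores.
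- **Overlapping Interval Arms (OIA).** The arm has a fixed interval for each player. It finds the proposer with the highest upper endpoint and chooses uniformly among the proposers whose intervals meet that one. This is the rule of [15].

**Definition 1 (Optimism Function).** An optimism function is a continuous nondecreasing $f:[0,1]\to[0,1]$ with $f(x)\ge x$.

**Definition 2 (Stability Under Optimism).** For $\alpha\ge1$, a profile $A$ is *$(f,\alpha)$-stable* if
$$\alpha\,\mu_i^{A_i}\,f\bigl(P_i^{A_i}(A)\bigr)\ \ge\ \mu_i^k\,P_i^k(A)\qquad\text{for all } i,k. \tag{1}$$
It is *$f$-stable* if this holds with $\alpha=1$. We say that $f$ *suffices* for a model if every market of that model has an $f$-stable profile.

A profile is $f$-stable exactly when there are beliefs $b_i^k\in[P_i^k,f(P_i^k)]$ such that each $A_i$ maximizes $\mu_i^kb_i^k$. So a rule that maximizes value times belief, with beliefs in this band, can rest only at an $f$-stable profile. The choice $b_i^k=f(P_i^k)$ is the players' rule of PCA-SCA with exact values and win probabilities. Our positive results use other beliefs in the band, and we make no claim about the runs of PCA-SCA itself.

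**Two familiar cases.** For $f(x)=x$, condition (1) defines an $\alpha$-approximate pure Nash equilibrium. If arms follow strict rankings and $f(0)=0$, the $f$-stable profiles are exactly the stable matchings. Indeed, a rejected player would gain by moving to an empty arm, and for a matching, (1) says that no pair blocks.

## 3 LA Model: The Exact Amount of Optimism

**Theorem 1 (Characterization for Logit Arms).** *Let $f$ be an optimism function with $f(0)=0$, and let $s=\min\{x:f(x)=1\}$. Then $f$ suffices for the LA model if and only if*
$$f(x)\ \ge\ \min\Bigl\{\frac12,\ \frac{x}{1-s+x}\Bigr\}\qquad\text{for all }x\in(0,1]. \tag{2}$$
*For each fixed such $f$ that violates (2), it is NP-hard to decide whether an LA market has an $f$-stable profile.*

For $f(x)=\min\{1,cx\}$ we have $s=1/c$, and (2) holds exactly when $c\ge2$. We write
$$g(x)=\min\{1,2x\}$$
for this critical function. Concavity gives $f_\kappa\ge g$, so every $f_\kappa$ suffices.

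Condition (2) links the two ends of $f$. A player with share just below $s$ can be driven off an arm. Its departure multiplies the total weight there by about $1-s$. Weak players who left earlier must have allowed for this drop, or they will want to return. The proof is in Appendices A–C.

## 4 ISA and OIA Models

**Theorem 2 (Thompson Sampling and Interval Arms).** *Let $f$ be an optimism function.*

1. *If $f(x)\ge\gamma+(1-\gamma)\min\{1,2x/\gamma\}$ for some $\gamma\in(0,1)$ and all $x$, then $f$ suffices for the ISA model.*
2. *If $f(0)<1/2$ and $f(f(0))<1$, then $f$ does not suffice for Gaussian arms. This covers every $f$ with $f(0)=0$.*
3. *If $f(0)<1/3$, then $f$ does not suffice for the OIA model.*

With Thompson sampling, players must therefore credit even a hopeless proposal with some chance $\gamma=f(0)>0$. For concave $f$ with $0<\gamma<1/2$, the theorem locates the required saturation point within a factor of two: $f(\gamma/2)=1$ is sufficient and $f(\gamma)=1$ is necessary.

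**Corollary 3 (Approximate Nash Equilibria).**

1. *Every LA market has a 2-approximate pure Nash equilibrium. For rational data, a $(2+\varepsilon)$-approximate one is computable in time polynomial in the input length and $1/\varepsilon$.*
2. *For each $1\le\alpha<\sqrt2$, some LA market has no $\alpha$-approximate pure Nash equilibrium.*
3. *For each $\alpha\ge1$, some market with unit-variance Gaussian arms has no $\alpha$-approximate pure Nash equilibrium.*

Part 1 applies in particular to all games of [18] with positive weights. Logit choice is the ISA model with Gumbel noise, so parts 1 and 3 separate the two standard noise models.

## 5 Learning in the LA Model

Values now lie in $[1,R]$ and rewards are 1-sub-Gaussian. Players know $N$, $K$, $R$, their own index and the round number, and they may abstain in a round. They know no values or weights. Each observes only whether it was accepted, and its own reward.

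Time is divided into phases $m=1,2,\dots$ of length $2^m$. Weights are fixed within a phase. Between phases the arms may change them in any way, as a function of the history.

Our algorithm, Decaying Optimism Deferred Acceptance (DO-DA), starts each phase by estimating values and setting all beliefs to 1. A player repeatedly caps its belief about its current arm at $\rho$ times its measured win rate, and leaves when another arm looks clearly better. The multiplier $\rho$ decays from a large value to 2. Each belief implies an estimate of the arm's total weight, and the decay makes the players at an arm raise these estimates together, although none knows its own weight. The full algorithm is in Appendix D.

**Theorem 4 (Gap-Free Convergence).** *In this setting, let all players run DO-DA with $\varepsilon\in(0,1]$. Call a round good if all players propose and their profile is $(g,1+\varepsilon)$-stable for the current weights. For $T\ge2$, the expected number of rounds up to $T$ that are not good is at most $\mathrm{poly}(N,K,R,1/\varepsilon)\log^2T$.*

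In a good round, no player can multiply its expected reward by more than $2(1+\varepsilon)$ by deviating. The bound involves neither the weights nor any gap, and ties are allowed on both sides.

If the arms do learn, the same algorithm reaches ordinary stability. Suppose arm $k$ receives independent, identically distributed rewards with unknown mean $\nu_i^k$ when it accepts $i$. Let $\hat\nu_i^k$ be their average over the sampling stages of earlier phases, or 0 if there are no samples.

**Corollary 5 (Unknown Preferences on Both Sides).** *Suppose both sides have strict preferences. In phase $m$, let arms use $w_i^k=\exp(m\hat\nu_i^k)$ and players use $\varepsilon=1/m$. Almost surely, the number of rounds up to $T$ without a stable matching for the true preferences is $O(\mathrm{polylog}\,T)$. The implied constant depends on the market and the run.*

The corollary does not improve the best known rates for exact stability. It shows that the guarantee of Theorem 4 turns into exact stability as the arms become certain.

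## 6 Conclusion and Future Work

For logit arms, optimism restores the existence guarantee of Gale and Shapley, and (2) says exactly how much is needed when $f(0)=0$. We leave open the factor of two after Theorem 2 and the gap between $\sqrt2$ and 2 in Corollary 3. DO-DA uses a separate sampling stage and has a polynomial bound of high degree. A faster asynchronous version, and a decentralized algorithm for the ISA model, would be useful.

## A Full Proof of Existence

We use a monotone adjustment process in the style of [8, 10], with beliefs in place of salaries. An arm lets a player go only if the remaining players still fill it. This device appears in Dean, Goemans and Immorlica [7] for fixed capacities. Here the level to be filled rises during the process. We drop the superscript $k$ when discussing one arm.

### A.1 Cover Systems

A *cover system* for an arm and a function $f$ has two ingredients. The first is a relation "$S$ covers level $\ell$" that is preserved when $S$ grows or $\ell$ falls. The second is a level $\ell_i(\beta)\in(-\infty,\infty]$ for each player, nonincreasing in $\beta\in(0,1)$. We require:

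- **(C1)** If $i\notin S$ and $S$ covers $\ell_i(\beta)$, then $\pi(i,S)\le\beta$.
- **(C2)** Let $\beta_i\in(0,1)$ be given for $i\in S$, and let $j\in S$ minimize $\ell_j(\beta_j)$. If $S\setminus\{j\}$ does not cover $\ell_j(\beta_j)$, then $f(\pi(i,S))\ge\beta_i$ for all $i\in S$.

By (C1), the empty set covers no level $\ell_i(\beta)$.

**Lemma A.1.** *Suppose every arm has a cover system for $f$, and let $R$ bound the ratio of any two values. For each $\eta>0$, an $(f,1+\eta)$-stable profile is found with at most $NK(1+\log_{1+\eta}R)$ belief updates. Moreover, an $f$-stable profile exists.*

*Proof.* Start with all $b_i^k=1$, and place each player at an arm maximizing $\mu_i^kb_i^k$. The *current level* of a player $i$ at arm $k$ is $\ell_i^k(b_i^k/(1+\eta))$. At each occupied arm, take a player $j$ of lowest current level. If the other players there cover that level, we may divide $b_j^k$ by $1+\eta$ and move $j$ to an arm maximizing its value times belief, possibly $k$ again. We perform such updates one at a time until none is possible.

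For an arm that has seen an update, let $L$ be the highest level at which one occurred. We claim that *the players at the arm whose current level is at least $L$ always cover $L$.* Arrivals preserve this. An update at a level below $L$ affects none of these players. An update at a level $\ell\ge L$, or the first update, makes $\ell$ the new $L$. All the other players then have level at least $\ell$ and cover it. This proves the claim.

An update needs two players at the arm, so occupied arms stay occupied. Since $N\le K$, at each update some arm is empty and has never been occupied. Player $j$ has belief 1 there, so $b_j^k\ge1/R$ before the update. This bounds the number of updates.

Let $A$ be the final profile. If $k\ne A_i$ and $b_i^k<1$, then $i$'s last update at $k$ occurred at level $\ell_i^k(b_i^k)\le L$. The claim and (C1) give $P_i^k\le b_i^k$, which is trivial when $b_i^k=1$. Since no update is possible, (C2) gives $f(P_i^{A_i})\ge b_i^{A_i}/(1+\eta)$. As $A_i$ maximizes $\mu_i^kb_i^k$, the profile is $(f,1+\eta)$-stable.

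There are finitely many profiles, so one of them occurs for a sequence $\eta\to0$. That profile is $f$-stable. ∎

### A.2 Sufficiency in Theorem 1

Assume (2). Then $0<s<1$, because $s=1$ would force $f\ge1/2$ on $(0,1]$, contrary to continuity at 0. Write $W(S)=\sum_{i\in S}w_i$. Say that $S$ covers $\ell$ if $W(S)\ge\ell$, and put
$$\ell_i(\beta)=w_i\Bigl(\frac1{\min\{\beta,s\}}-1\Bigr).$$
Condition (C1) is immediate.

For (C2), let $L=\ell_j(\beta_j)$, $W=W(S)$ and $x_i=w_i/W$. We have $W-w_j<L$ and $w_j\le sL/(1-s)$. Hence $W<L/(1-s)$. Each $i\in S$ has $\ell_i(\beta_i)\ge L$, and there are three cases.

- If $\beta_i\ge s$, then $w_i\ge sL/(1-s)$. So $x_i>s$ and $f(x_i)=1$.
- If $\beta_i<s$ and $i=j$, then $f(x_j)\ge x_j>w_j/(w_j+L)=\beta_j$.
- If $\beta_i<s$ and $i\ne j$, then $L\beta_i/(1-\beta_i)\le w_i\le W-w_j<L$, so $\beta_i<1/2$. Also $x_i>(1-s)\beta_i/(1-\beta_i)$, which rearranges to $x_i/(1-s+x_i)>\beta_i$. By (2), $f(x_i)>\beta_i$.

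Lemma A.1 now applies. ∎

Since $g(x)\le2x$, taking $f=g$ and $\eta=\varepsilon/2$ also proves Corollary 3(1).

### A.3 Proof of Theorem 2(1)

Put $G_S(\ell)=\prod_{i\in S}F_i(\ell)$, and say that $S$ covers $\ell$ if $G_S(\ell)\le\gamma$. For $\beta\le\gamma$ set $\ell_i(\beta)=\infty$, which no set covers. For $\beta>\gamma$ put
$$u=\frac{\beta-\gamma}{1-\gamma},\qquad t=\min\{u,1/2\},$$
and let $\ell_i(\beta)$ be the least $\ell$ with $F_i(\ell)=1-t$.

For (C1), player $i$ loses whenever its score is at most $\ell_i(\beta)$ and some score in $S$ is higher than that level. This has probability at least $(1-t)(1-\gamma)\ge1-\beta$.

For (C2), the case $\beta_i\le\gamma$ follows from $f\ge\gamma$. Otherwise, writing $\ell_i=\ell_i(\beta_i)$, we have $\ell_j\le\ell_i<\infty$, and
$$G_S(\ell_i)\ge G_S(\ell_j)=(1-t_j)\,G_{S\setminus\{j\}}(\ell_j)>\gamma/2 .$$
Player $i$ wins if it alone scores above $\ell_i$. Since $t_i/(1-t_i)\ge u_i$,
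$$\pi(i,S)\ge\frac{t_i}{1-t_i}\,G_S(\ell_i)\ge\frac{\gamma u_i}{2}.$$
Thus $f(\pi(i,S))\ge\gamma+(1-\gamma)u_i=\beta_i$, and Lemma A.1 applies. ∎

## B Full Proof of Non-Existence

We embed one badly behaved arm in a market of simple arms, in the spirit of the converse to the substitutes theorem in [9]. The surrounding market forces a whole sequence of arrivals and departures at that arm.

### B.1 Ladders

Fix an optimism function $\varphi$ and one arm $O$ with choice rule $\pi$. Divide a finite set of players into nonempty *stages* $1,\dots,D+1$, and let $B_t$ be the union of the first $t$ stages. Each player $j$ has a threshold $\theta_j\in(0,1)$. Each stage $t\le D$ has a distinguished member $c_t$, its *trigger*.

A set $S\subseteq B_t\setminus\{c_1,\dots,c_{t-1}\}$ is *admissible at stage $t$* if
$$\varphi(\pi(j,S))\ge\theta_j\quad(j\in S),\qquad \pi(j,S)\le\theta_j\quad(j\in B_t\setminus S).$$
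These data form a *ladder for $\varphi$* if:

- no set admissible at a stage $t\le D$ contains $c_t$;
- no set is admissible at stage $D+1$;
- $n_t\varphi(0)<\theta_j$ for each $j$ in a stage $t\ge2$, where $n_t$ is the size of that stage.

A *tiered arm* has ordered classes of players and chooses uniformly among the proposers of the highest class present.

**Lemma B.1.** *Assume $\alpha=1$ or $f(0)=0$. Given a ladder for $\varphi=\min\{1,\alpha^2f\}$, there is a market consisting of $O$ and tiered arms with no $(f,\alpha)$-stable profile. The tiered arms can be replaced by logit arms, unit-variance Gaussian arms, or interval arms.*

*Proof.* Give each player $j$ its own *fallback* arm, at which it alone is in the top class. Write $H_t$ for the fallback of $c_t$. The players of stage $t+1$ form the second class at $H_t$, and we say that they *wait* there. At every fallback arm, the remaining players form the last class.

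Player $j$ has value 1 for $O$ and $\theta_j/\alpha$ for its fallback. A player of stage $t+1$ has value $\alpha n_{t+1}(1+\zeta)$ for $H_t$, where $\zeta>0$ is small. All other values equal a positive constant below $\min_j\theta_j/\alpha^2$, which we call negligible.

Consider an $(f,\alpha)$-stable profile. The fallback pays $\theta_j/\alpha$ for sure, so nobody is at an arm of negligible value. For each $t\le D$:

- If $c_t$ is not at $H_t$, a player of stage $t+1$ can get more than $\alpha$ there. Its other values are at most 1, so it is at $H_t$.
- If $c_t$ is at $H_t$, a player of stage $t+1$ wins there with probability 0. It cannot be there, because either $f(0)=0$, or $\alpha=1$ and $n_{t+1}(1+\zeta)f(0)<\theta_j$.

Let $t$ be the first index with $c_t$ not at $H_t$, or $t=D+1$ if there is none. By induction, all stages after $t$ are waiting. Every player of $B_t$ is at $O$ or at its fallback. Comparing these two arms in (1) shows that the set at $O$ is admissible at stage $t$. It contains $c_t$ if $t\le D$. This contradicts the ladder.

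Each of the finitely many profiles thus violates (1) strictly. By continuity of $f$, this survives small changes in the win probabilities. A tiered arm is a limit of logit arms, and of unit-variance Gaussian arms, as the classes move apart. It is exactly an interval arm whose intervals are equal within classes and disjoint across them. ∎

### B.2 Necessity in Theorem 1

Suppose (2) fails at $x$. Choose $\theta$ with
$$x\le f(x)<\theta<\min\{1/2,\ x/(1-s+x)\},$$
and put $\lambda=x(1-\theta)/\theta$. Then $\max\{x,1-s\}<\lambda<1$. Choose $q\in(1-\lambda,s)$ and put $\lambda'=\max\{x,1-q\}$, so that $\lambda'<\lambda$. Since $q<s$, we can choose $\theta_a\in(f(q),1)$.

Choose $0<M_1<\dots<M_D=1/q$ with
$$\frac1{1+M_1}>\theta_a,\qquad \lambda'M_t<\lambda M_{t-1}\quad(2\le t\le D).$$
The arm $O$ is logit, with the following players.

- An *anchor* in stage 1 has weight 1 and threshold $\theta_a$.
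- The trigger $c_t$ has weight $xM_t$ and threshold $\theta$.
- Each stage has at most one *filler*. The fillers in $B_t$ have total weight $\max\{0,(1-x)M_t-1\}$ for $t\le D$, and $M_D-1$ for $t=D+1$.

Each filler's threshold is below its share of the weight of all players. So a set admissible at stage $t$ contains all fillers in $B_t$.

Let $S$ be admissible at stage $t$. If $t\ge2$, the absent trigger $c_{t-1}$ must have win probability at most $\theta$. This means
$$W(S)\ge\lambda M_{t-1}. \tag{3}$$

Suppose $t\le D$. If the anchor is absent, then
$$W(S)\le\max\{xM_t,\ M_t-1\}\le\lambda'M_t .$$
For $t\ge2$ this contradicts (3). For $t=1$ it gives the anchor a win probability above $\theta_a$. So the anchor is present. If $c_t$ were also present, then $W(S)\ge M_t$, and its share would be at most $x$. Since $f(x)<\theta$, we conclude that $c_t\notin S$.

Suppose $t=D+1$. If the anchor is present, its share is $q$, and $f(q)<\theta_a$. If it is absent, $W(S)=(1-q)M_D<\lambda M_D$, contrary to (3). So no set is admissible.

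This is a ladder for $f$, and Lemma B.1 with $\alpha=1$ completes the proof. ∎

For $1\le\alpha<\sqrt2$, the function $\min\{1,\alpha^2x\}$ violates (2) and so has a logit ladder. Lemma B.1, with $f$ the identity, gives Corollary 3(2).

### B.3 Gaussian and Interval Arms

By Lemma B.1, it is enough to exhibit ladders. Each one below has two stages, with trigger $c$ in the first and a single player $d$ in the second.

**Theorem 2(2).** Let $\gamma=f(0)$, and choose $x\in(\gamma,1/2)$ with $f(x)<1$. Stage 1 is $\{a,c\}$. Take $\theta_a\in(f(x),1)$ and $\theta_c=\theta_d\in(\gamma,x)$. With independent standard normals, let
$$X_c=\tau Z_1,\qquad X_a=1+\tau Z_2,\qquad X_d=(Z_3+z)/\tau,$$
where $\Pr(Z_3+z<0)=x$. As $\tau\to0$, player $a$ beats $c$ with probability tending to 1, and each of $a,c$ beats $d$ with probability tending to $x$.

Take $\tau$ small. At stage 1, $a$ must be present, so $c$ is absent because $\gamma<\theta_c$. At stage 2, $d$ must be present, so $a$ is absent because $f(x)<\theta_a$. But then $\pi(c,\{d\})>\theta_c$. ∎

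**Theorem 2(3).** Stage 1 is $\{a,c\}$. Give $c,a,d$ the intervals $[0,1],[2,3],[0,4]$, and a common threshold in $(f(0),1/3)$. At stage 1, $a$ must be present and $c$ absent. At stage 2, $d$ must be present. Its interval has the highest upper endpoint and meets that of $c$. So $c$ would win with probability at least $1/3$. ∎

**Corollary 3(3).** Let $\varphi(x)=\min\{1,\alpha^2x\}$. Stage 1 is $\{a_1,a_2,c\}$, with means $0,0,-y$. Fix a positive mean for $d$ so large that $\alpha^2\Pr(X_{a_1}>X_d)<1/5$. Take $\theta_c=2\alpha^2e^{-y^2/3}$ and all other thresholds $1/5$, with $y$ large.

At stage 1, both $a_i$ must be present, since each wins with probability at least $1/3$. Then $c$ is absent, because
$$\pi(c,\{a_1,a_2\})\le\Pr\bigl(X_c>(X_{a_1}+X_{a_2})/2\bigr)\le e^{-y^2/3}.$$
At stage 2, $d$ must be present, so both $a_i$ are absent. But $\pi(c,\{d\})=e^{-y^2/4+O(y)}>\theta_c$ for large $y$. ∎

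## C Full Proof of NP-Hardness

Fix $f$ with $f(0)=0$ that violates (2). The constraints in Appendix B.2 are strict, so the ladder can be taken rational. Fix its tiered market from Lemma B.1, and call it the *gadget*. Constants below depend only on $f$.

3-SAT is NP-hard when each variable occurs at most four times [17]. Replace each literal $\neg z$ by a new variable $z'$, and add the clauses $z\vee z'$ and $\neg z\vee\neg z'$. Every clause is now all positive or all negative, and occurrences remain bounded. In the construction, a bounded number of players wait at each arm. Let $V\ge2$ be a constant exceeding that number.

- **Variables.** For each variable $z$, create arms $U_z,U'_z$ and players $u_z,u'_z$. Player $u_z$ has fallback $U_z$ of value 1 and waits at $U'_z$ with value $V$. Player $u'_z$ is symmetric. As before, the owner of a fallback is in the top class, waiting players are second, and the rest are last. Call $z$ *true* in a profile if $u_z$ is at $U_z$.
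- **Positive clauses.** Take a copy of the gadget. For each variable $z$ in the clause, add a *blocker* who waits at $U_z$ with value $V$ and has value 1 for this copy of $O$. At $O$, the clause's blockers form a top class and are chosen uniformly.
- **Negative clauses.** Take a copy of the gadget. Its stage-1 players also wait at the arms $U_z$ of the clause's variables, with values $V^3,V^2,V$ in order.

At each copy of $O$, players unrelated to its clause form a last class. All other values equal a sufficiently small positive constant. Add spare arms of this negligible value so that $K\ge N$. Every player can secure a constant payoff, so nobody is at an arm of negligible value in an $f$-stable profile.

*An $f$-stable profile satisfies the formula.* If all variables of a positive clause are false, its blockers must be waiting, so none is at $O$. If all variables of a negative clause are true, its stage-1 players win with probability 0 at the arms $U_z$, so none is there. In either case the proof of Lemma B.1 applies to that clause's gadget and gives a contradiction.

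*A satisfying assignment gives an $f$-stable profile.* Put $u_z,u'_z$ at their fallbacks if $z$ is true, and let both wait otherwise. For a positive clause, send the blockers of true variables to $O$, let the other blockers wait, and put all gadget players at their fallbacks. For a negative clause, let the stage-1 players wait at the arm of the first false variable, and let all later stages wait. Each player's arm is then its best response by a constant margin. Since $f(x)\ge x$, the profile is $f$-stable.

Finally, make every arm logit by giving the last, second and top classes weights $1,\Lambda,\Lambda^2$. At $O$, the ladder players get $\Lambda$ times their ladder weights. With $\Lambda=CN$, each player's win probability at an arm of non-negligible value changes by $O(1/C)$. The strict inequalities used in both directions come from a finite list depending only on $f$. By uniform continuity of $f$, a large constant $C$ preserves them all. The reduction has polynomial size, which completes the proof of Theorem 1. ∎

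## D Full Algorithm for DO-DA

Define
$$\eta=\frac{\varepsilon}{10},\qquad E=NK\bigl(1+\lceil\log_{1+\eta}R\rceil\bigr),\qquad \xi=\frac{\eta}{2E+2}.$$
Let $\rho_r=2(1+\xi)^r$, and let $J$ be the least integer with $\rho_J\ge2N/\xi$. Put $x_0=1/(8R\rho_J)$. In phase $m$, let
$$n_0=\bigl\lceil2\eta^{-2}\ln(4NK2^m)\bigr\rceil,\qquad n=\bigl\lceil192\,\xi^{-2}x_0^{-1}\ln 4^{m+1}\bigr\rceil.$$
Each player $i$ starts afresh and runs the following until the phase ends.

1. **Sampling stage.** For $Kn_0$ rounds, propose in round $t$ to arm $(i+t)\bmod K$. This standard rotation (see, e.g., [11]) has no conflicts. Let $\hat\mu_i^k$ be the sample means, clipped to $[1,R]$. Set all $b_i^k=1$ and become idle.
2. **Epochs.** Repeat the following.
   - If idle, join an arm maximizing $\hat\mu_i^kb_i^k$. Propose to it in every round until leaving it.
   - For $\rho=\rho_J,\rho_{J-1},\dots,\rho_0$, run a *sweep* of $N$ blocks, each of $n$ rounds. At the end of block $i$, if at an arm $k$, let $F$ be the fraction of that block's rounds won, and set
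   $$\hat P=(1+\xi/4)\max\{F,x_0\},\qquad b_i^k\leftarrow\min\{b_i^k,\ \rho\hat P\}.$$
   If now $(1+\eta)\hat\mu_i^kb_i^k<\max_l\hat\mu_i^lb_i^l$, leave the arm, become idle, and abstain until the next epoch.

## E Full Proof of Convergence of DO-DA

### E.1 Preliminaries

Fix phase $m$ and condition on the earlier history. Nobody moves during a block, so the player who owns the block has a fixed win probability $P$ in it. By Bernstein's inequality,
$$\Pr\bigl(|F-P|>(\xi/8)\max\{P,x_0\}\bigr)\le2e^{-n\xi^2x_0/192}\le4^{-m}/2.$$
There are at most $2^m$ blocks. Also, each sample mean is off by more than $\eta$ with probability at most $2^{-m}/(2NK)$. So, with probability at least $1-2^{-m}$, every estimate made in the phase satisfies
$$\frac{1}{1+\eta}\le\frac{\hat\mu_i^k}{\mu_i^k}\le1+\eta,\qquad P\le\hat P\le(1+\xi)\max\{P,x_0\}. \tag{4}$$
The next two lemmas assume (4).

**Lemma E.1 (Few Departures).** *There are at most $E$ departures in the phase. A player who stays after its block has $b_i^k\le(1+\xi)\rho P$.*

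*Proof.* A player leaves only just after its belief strictly falls. The belief of a player alone at an arm does not fall, so occupied arms stay occupied. Whenever a belief falls, two players share an arm, and so some arm has never been occupied. Hence every player always has some belief equal to 1.

It follows that $b_i^k\ge1/R$ whenever $i$ joins $k$. Between joining and leaving, $b_i^k$ falls by a factor greater than $1+\eta$. This gives at most $E$ departures.

If $P\le x_0$, the new belief is at most $2\rho_Jx_0=1/(4R)$, and the player leaves. So a player who stays has $P>x_0$, and (4) gives the second claim. ∎

### E.2 Beliefs Stay Optimistic

**Lemma E.2.** *At the end of every sweep, each player's win probability at any arm $k$ that it does not occupy is at most $e^\eta b_i^k$.*

*Proof.* Fix an arm. Let $W$ be the total weight present, and put $y_i=w_i/b_i\ge w_i$. Define
$$h=\max\Bigl\{y\ge0:\ \sum_{i\text{ present},\ y_i\ge y}w_i\ \ge\ y\Bigr\}.$$
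Then $h\le W$, and only a departure can lower $h$.

Consider a sweep with multiplier $\rho$ that starts with weight $W_0>0$, and put $z=W_0/\rho$. There are no arrivals within an epoch after its start. By (4), whenever a belief falls, the new value of $y_i$ satisfies
$$w_i\le y_i^{\rm old}<y_i^{\rm new}\le W/\rho\le z. \tag{5}$$
By Lemma E.1, a player who stays after its block has $y_i\ge W/((1+\xi)\rho)$, where $W$ is the weight during that block.

*Claim 1: at the end of the sweep, $h\ge z^*:=z/(1+\xi)^2$.*

In the first sweep of an epoch, (5) shows that the departing weight is at most $Nz\le\xi W_0/2$. So $W\ge W_0/(1+\xi)\ge z^*$ throughout. Every remaining player therefore has $y_i\ge z^*$, and the claim follows.

In a later sweep, everyone present stayed through the previous sweep. That sweep had multiplier $(1+\xi)\rho$ and weight at least $W_0$, so they all have $y_i\ge z^*$. If nobody leaves, the final weight is $W_0\ge z^*$. Otherwise let $j$ be the last to leave, and let $W$ be the weight just before. By (5) and $\rho\ge2$,
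$$\max\{w_j,z^*\}\le y_j^{\rm old}<W/2 .$$
The final weight is then $W-w_j>W/2>z^*$, which proves the claim.

*Claim 2: a sweep lowers $h$ by a factor of at most $(1+\xi)^2$.*

If $h\ge z$ at the start, then by (5) the players with $y_i\ge h$ neither lower their beliefs nor leave. So $h$ does not fall. If $h<z$, apply Claim 1.

Now suppose $b_i<1$. By (5) and Claim 1, $y_i\le(1+\xi)^2h$ at the end of the sweep in which $b_i$ last fell. At most $E$ later sweeps contain a departure. By Claim 2, at the end of that sweep and of every later one,
$$y_i\le(1+\xi)^{2E+2}h\le e^\eta W .$$
Thus $w_i/(w_i+W)\le e^\eta b_i$. The case $b_i=1$ is trivial. ∎

### E.3 Proof of Theorem 4

Assume (4), and consider a completed epoch with no departure. All players propose, with the same profile $A$ throughout. Its last sweep has $\rho=2$, so Lemma E.1 gives $b_i^{A_i}\le(1+\xi)g(P_i^{A_i})$ at its end. For $k\ne A_i$, Lemma E.2, (4) and the rule for leaving give
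$$\mu_i^kP_i^k\le(1+\eta)e^\eta\,\hat\mu_i^kb_i^k\le(1+\eta)^2e^\eta\,\hat\mu_i^{A_i}b_i^{A_i}\le e^{5\eta}\,\mu_i^{A_i}g(P_i^{A_i}).$$
Since $e^{5\eta}=e^{\varepsilon/2}\le1+\varepsilon$, every round of the epoch is good.

The other rounds belong to the sampling stage, to at most $E$ epochs with a departure, or to one unfinished epoch. Their number is at most
$$Kn_0+(E+1)(J+1)Nn\ \le\ \mathrm{poly}(N,K,R,1/\varepsilon)\cdot m. \tag{6}$$
Failure of (4) adds at most $2^m\cdot2^{-m}=1$ round in expectation. Summing over the $O(\log T)$ phases proves the theorem. ∎

### E.4 Proof of Corollary 5

By the Borel–Cantelli lemma, almost surely (4) holds in all but finitely many phases. The sampling stage is completed in all large phases, so $\hat\nu_i^k\to\nu_i^k$ almost surely. Since the arms' preferences are strict, every win probability converges to its value under the true rankings.

Under those rankings, a profile that is not a stable matching violates (1) strictly for $f=g$ and $\alpha=1$. There are finitely many profiles, $g$ is continuous, and $1/m\to0$. Hence in all large phases, every good round is a stable matching. By (6) with $\varepsilon=1/m$, such a phase has at most $\mathrm{poly}(m)$ other rounds. Summing over $m=O(\log T)$ completes the proof. ∎
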